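\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{method}{Method}[section]
\newtheorem{col}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp convergence conditions for the relaxation accelerated two-sweep modulus-based matrix splitting iteration method for linear complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear complementarity problems with an $H_+$-matrix, we give an explicit parameter domain on which the relaxation accelerated two-sweep method of Li, Wang and Liu converges globally and linearly. The domain does not depend on the matrix. It allows relaxation parameters $\theta$ arbitrarily close to $2$, whereas the known upper bound on $\theta$ tends to $1$ as diagonal dominance weakens. We prove that the condition is also necessary in a range that includes every modulus parameter matrix not exceeding the diagonal. We also give a matrix-dependent criterion that contains the known theorem and is sharp when the modulus parameter matrix equals the diagonal.
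\end{abstract}

\section{Introduction}
Given $A\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\R^n$ such that
\begin{equation}
z\ge0,\qquad r:=Az+q\ge0,\qquad z^Tr=0.
\end{equation}
Discretized obstacle problems, optimal stopping and equilibrium models lead to problems of this form; see \cite{BP,CPS}.

The modulus approach goes back to van Bokhoven \cite{vB}, and Bai \cite{Bai} combined it with matrix splittings. Zheng and Yin \cite{ZY} used a second splitting, and Zheng, Li and Vong \cite{ZLV} added relaxation. Two-sweep methods, which use two previous iterates, are due to Wu and Li \cite{WL}. They were developed further by Ren et al.\ \cite{Ren}, by Peng, Wang and Li \cite{PWL}, whose theory treats relaxation parameters in $[0,1]$, and by Bashirizadeh and Hajarian \cite{BH}. A recent survey is \cite{KSD}.

Li, Wang and Liu \cite{LWL} introduced the relaxation accelerated two-sweep modulus-based matrix splitting (RATMMS) method. It uses two splittings $A\Omega_1=M_1-N_1=M_2-N_2$, diagonal matrices $\Omega_1,\Omega_2,\Omega_3$ and a parameter $\theta\ge0$. To describe their main theorem, write $A\Omega_1=D-B$ with diagonal part $D$, and put $\rho_J=\rho(D^{-1}|B|)$. Suppose for the moment that $\Omega_2=\omega D$, that the diagonal part of $\Omega_3+N_1$ is $wD$ with $w>0$, and that $N_2$ has zero diagonal. The hypotheses of \cite[Theorem 4.1]{LWL} then force
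\begin{equation}\label{old}
\max\{\theta-1,0\}\,w<\min\{1,\omega\}-\rho_J .
\end{equation}
Thus only $\theta\le1$, $\omega\ge1$ is covered for all $H_+$-matrices. The parameter choices with $\theta=1.7$ and $\theta=1.9$ used in the comparisons of \cite{LWL} are not covered. The requirement $\omega>\rho_J$ is also present in the recent result \cite[Corollary 4.2]{SKD} on shifted one-sweep methods.

In this paper we replace \eqref{old} by the matrix-independent condition
\begin{equation}\label{new}
\begin{cases}
\omega+\theta w\ge1,&0\le\theta\le1,\\
\omega+(2-\theta)w\ge\sqrt{\theta^2+4(\theta-1)w},&\theta>1.
\end{cases}
\end{equation}
If $\theta\le1$ or $\omega^2\le\max\{1,w\}$, we show that \eqref{new} is \emph{necessary and sufficient} for convergence for all $H_+$-matrices, all $H$-compatible splittings as above, all $q$ and all initial vectors. In particular, any $\theta\in(0,2)$ and any $\omega>0$ are admissible once $w$ is large enough. For the remaining parameters we give a matrix-independent sufficient condition, and we show that \eqref{new} alone does not suffice there. We also prove a matrix-dependent criterion that contains \cite[Theorem 4.1]{LWL} and gives the exact threshold for $\rho_J$ when $\omega=1$.

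The proof in \cite{LWL} takes absolute values at each step, which loses the cancellation in $\theta x^{(k)}+(1-\theta)x^{(k-1)}$. We instead estimate the entire history of each component in $\ell^2$. The general tools come from control theory: the small-gain test for interconnected systems \cite{Araki} and the inequalities for monotone nonlinearities of \cite{WB,ZF}. See \cite{LRP} for the use of such inequalities in the analysis of algorithms. Our contribution is the sharp evaluation of the gains for the modulus iteration. Related convergence results for damped one-step fixed-point iterations appear in \cite{JDPB}, and exact convergence domains over the class of $H$-matrices were studied for the linear SSOR method in \cite{NV}.

Section 2 collects notation and lemmas, and Section 3 recalls the method and derives its error equation. The theorems are proved in Section 4 and evaluated on examples in Section 5. Section 6 concludes.

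\section{Preliminaries}
Inequalities and absolute values of vectors and matrices are entrywise, $\rho(\cdot)$ is the spectral radius, and $[t]^+=\max\{t,0\}$. For a square matrix $X$, let $D_X$ be its diagonal part, $B_X=D_X-X$ and $\langle X\rangle=|D_X|-|B_X|$. An $M$-matrix is a nonsingular $X$ with $B_X\ge0$ and $X^{-1}\ge0$. An $H_+$-matrix is a matrix $X$ with positive diagonal for which $\langle X\rangle$ is an $M$-matrix. A splitting $X=M-N$ is $H$-compatible if $\langle X\rangle=\langle M\rangle-|N|$.

We write $\ell^2$ for the space of real square summable sequences $e=(e^k)_{k\in\mathbb Z}$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The shifts $e_\pm$ are defined by $e_\pm^k=e^{k\pm1}$, and $\Delta e=e_+-e$. Shifts preserve inner products.

\begin{lemma}[\cite{BE}]
If $A$ is an $H_+$-matrix, then LCP$(q,A)$ has exactly one solution $z^*$ for each $q\in\R^n$.
\end{lemma}

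\begin{lemma}[\cite{BP}]\label{PF}
A matrix $X$ with positive diagonal is an $H_+$-matrix if and only if $\rho(D_X^{-1}|B_X|)<1$, and then it is nonsingular. If $0\le T'\le T$, then $\rho(T')\le\rho(T)$. A matrix $T\ge0$ has $\rho(T)<1$ if and only if $T\xi<\xi$ for some $\xi>0$, and then $(I-T)^{-1}\ge0$.
\end{lemma}

\begin{lemma}[cf.\ \cite{WB,ZF}]\label{mono}
Let $\phi,\psi:\R\to\R$ be nondecreasing Lipschitz functions that vanish at $0$. If $e\in\ell^2$ and $\tilde e$ is a shift of $e$ by any number of steps, then $(\phi(e),\psi(e)-\psi(\tilde e))\ge0$.
\end{lemma}
\begin{proof}
Put $H(t)=\int_0^t\phi\psi'$. Monotonicity gives $\phi(t)(\psi(t)-\psi(\tilde t))\ge H(t)-H(\tilde t)$. Since $|H(t)|\le\mathrm{const}\cdot t^2$, the series $\sum_kH(e^k)$ and $\sum_kH(\tilde e^k)$ converge absolutely. Their sums are equal.
\end{proof}

\section{Relaxation accelerated two-sweep modulus-based matrix splitting iteration methods}
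Let $\Omega_1,\Omega_2$ be positive diagonal matrices, let $\Omega_3\ge0$ be diagonal, and let $\theta\ge0$. Write
\[
C=(c_{ij})=A\Omega_1=D-B=D-L-U=M_1-N_1=M_2-N_2,
\]
where $D=D_C$ and $L,U$ are strictly lower and strictly upper triangular.

\begin{method}[\cite{LWL} The RATMMS method]\label{meth}
Choose $x^{(0)},x^{(1)}\in\R^n$. For $k=1,2,\dots$, solve
\begin{equation}\label{iter}
\begin{split}
(\Omega_3+\Omega_2+M_1)x^{(k+1)}={}&(\Omega_3+N_1)[\theta x^{(k)}+(1-\theta)x^{(k-1)}]\\
&+(\Omega_2-M_2)|x^{(k)}|+N_2|x^{(k-1)}|-q
\end{split}
\end{equation}
and set $z^{(k+1)}=\Omega_1(|x^{(k+1)}|+x^{(k+1)})$.
\end{method}

Define the normalized parameters $\omega_i,w_i,\nu_i$ by
\[
\Omega_2=D\diag(\omega_i),\qquad \Omega_3+D_{N_1}=D\diag(w_i),\qquad D_{N_2}=D\diag(\nu_i).
\]
Our standing assumption is
\begin{itemize}
\item[(H)] $A$ is an $H_+$-matrix, $|B_{M_l}|+|B_{N_l}|=|B|$ for $l=1,2$, and all $w_i\ge0$.
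\end{itemize}
If $A$ is an $H_+$-matrix and both splittings are $H$-compatible, as in \cite{LWL}, then (H) holds. Indeed, the diagonal part of the compatibility relation is $|D+D_{N_l}|=D+|D_{N_l}|$, which gives $D_{N_l}\ge0$.

Under (H), Lemma \ref{PF} shows that $\rho_J=\rho(D^{-1}|B|)=\rho(D_A^{-1}|B_A|)<1$ and that $\Omega_3+\Omega_2+M_1$ is an $H_+$-matrix. Hence \eqref{iter} is well defined.

\begin{rem}\label{AOR}
The RATMAOR method of \cite{LWL} has $M_1=(D-\beta L)/\alpha$ and $M_2=D-U$. It is called RATMSOR if $\beta=\alpha$ and RATMGS if $\alpha=\beta=1$. In all these methods $\nu_i=0$. For an $H_+$-matrix they satisfy (H) whenever $\alpha>0$, $0\le\beta\le\alpha$ and $\Omega_3+(1/\alpha-1)D\ge0$.
\end{rem}

\begin{rem}
For $H$-compatible splittings, \cite[Theorem 4.1]{LWL}, in the form in which it is proved there, gives convergence if for some vector $\xi>0$ either
\begin{align*}
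&\Omega_2\xi\ge D_{M_2}\xi\quad\text{and}\quad[\theta-1]^+(\Omega_3+|N_1|)\xi<\langle C\rangle\xi,\qquad\text{or}\\
&\Omega_2\xi<D_{M_2}\xi\quad\text{and}\quad2[\theta-1]^+(\Omega_3+|N_1|)\xi<(2\Omega_2+\langle C\rangle-|M_2|-|N_2|)\xi .
\end{align*}
Since $|M_2|+|N_2|=D+2D_{N_2}+|B|$, both cases imply
\begin{equation}\label{oldgen}
(|B|+[\theta-1]^+|B_{N_1}|)\xi<D\Xi\xi,\qquad \Xi=\diag\big(\min\{1,\omega_i-\nu_i\}-[\theta-1]^+w_i\big).
\end{equation}
For constant $\omega_i,w_i$ this yields \eqref{old}.
\end{rem}

We now write the error equation row by row. For scalar parameters $\theta,\omega,w,\nu$, put
\[
\sigma=\theta-1,\quad \eps=1-\omega,\quad a=1+\omega+w,\quad b=\sigma w,\quad h=(a-b)^2-2(a+b).
\]
Then
\begin{equation}\label{par}
a+b=1+\omega+\theta w,\quad a-b-1=\omega+(2-\theta)w,\quad h+1=(a-b-1)^2-4b.
\end{equation}
Given a number $x^*$ and a scalar sequence $e$, define the sequences
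\begin{equation}\label{seq}
\begin{gathered}
s=|x^*+e|-|x^*|,\qquad \hat e=\theta e-\sigma e_-,\\
f=ae_+-\theta we+be_--(\omega-1-\nu)s-\nu s_-,\\
y_1=e_++s,\qquad y_2=e_++s_-,\qquad y_3=\hat e+s,\qquad y_4=\hat e+s_- .
\end{gathered}
\end{equation}

Let $r^*=Az^*+q$. By complementarity, the vector $x^*=\frac12(\Omega_1^{-1}z^*-\Omega_2^{-1}r^*)$ satisfies $z^*=\Omega_1(|x^*|+x^*)$ and $r^*=\Omega_2(|x^*|-x^*)$. It is therefore a constant solution of \eqref{iter}. Let $f_i$ and $y_{1,i},\dots,y_{4,i}$ be the sequences \eqref{seq} formed from $x_i^*$, the errors $e_i^k=x_i^{(k)}-x_i^*$ and the parameters of row $i$. By (H), for $i\ne j$ we have $(N_1)_{ij}=-t_{ij}c_{ij}$ and $(N_2)_{ij}=-t'_{ij}c_{ij}$ with $t_{ij},t'_{ij}\in[0,1]$. Hence \eqref{iter} is equivalent to the equations
\begin{equation}\label{err}
f_i=-\sum_{j\ne i}\frac{c_{ij}}{c_{ii}}\Big\{(1-t_{ij})\big[(1-t'_{ij})y_{1,j}+t'_{ij}y_{2,j}\big]+t_{ij}\big[(1-t'_{ij})y_{3,j}+t'_{ij}y_{4,j}\big]\Big\}
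\end{equation}
for $i=1,\dots,n$, at all times $k\ge1$.

\section{Convergence analysis}
We say that Method \ref{meth} \emph{converges} if $z^{(k)}\to z^*$ for every $q$ and all $x^{(0)},x^{(1)}$. It \emph{converges linearly} if, in addition, the errors are bounded by a geometrically decreasing sequence.

We call positive numbers $(\gamma,\hat\gamma)$ \emph{gains} for $(\theta,\omega,w,\nu)$ if the following hold for every $x^*\in\R$, in the notation \eqref{seq}.
\begin{itemize}
\item[(G1)] Every sequence $(e^k)_{k\ge0}$ with $f^k=0$ for all $k\ge1$ is square summable.
\item[(G2)] There is a constant $\Lambda$ such that all $e\in\ell^2$ satisfy
\[
\|e\|\le\Lambda\|f\|,\qquad \|y_1\|,\|y_2\|\le\gamma\|f\|,\qquad \|y_3\|,\|y_4\|\le\hat\gamma\|f\|.
\]
\end{itemize}
The first lemma is a small-gain argument of the type in \cite{Araki}.

\begin{lemma}\label{crit}
Assume (H). Let $(\gamma_i,\hat\gamma_i)$ be gains for $(\theta,\omega_i,w_i,\nu_i)$, and put
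\[
\mathcal L=D^{-1}\big(|B_{M_1}|\diag(\gamma_i)+|B_{N_1}|\diag(\hat\gamma_i)\big).
\]
If $\rho(\mathcal L)<1$, then Method \ref{meth} converges linearly.
\end{lemma}
\begin{proof}
Fix $T\ge1$. Define $\tilde e_i^k=0$ for $k<0$ and $\tilde e_i^k=e_i^k$ for $0\le k\le T+1$. Continue this sequence so that the associated sequence $\tilde f_i$ vanishes for $k>T$, which is possible because $a>0$. By (G1), $\tilde e_i\in\ell^2$.

For $1\le k\le T$, the sequences \eqref{seq} formed from $\tilde e_i$ and from $e_i$ agree. Outside this range, $\tilde f_i^k$ can be nonzero only for $k=-1,0$, where it is bounded by a constant times $|e_i^0|+|e_i^1|$. Taking the Euclidean norm of \eqref{err} over $1\le k\le T$ and using (G2), we obtain
\[
\|\tilde f_i\|\le K_0(|e_i^0|+|e_i^1|)+\sum_j\mathcal L_{ij}\|\tilde f_j\|,
\]
with $K_0$ independent of $T$ and of the initial vectors. Apply $(I-\mathcal L)^{-1}\ge0$, use the first inequality in (G2), and let $T\to\infty$. This gives
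\[
\sum_{k\ge0}\|x^{(k)}-x^*\|_2^2\le K\big(\|x^{(0)}-x^*\|_2^2+\|x^{(1)}-x^*\|_2^2\big),
\]
with $K>1$ independent of the initial vectors.

The same bound applies to the iteration started at $x^{(k)},x^{(k+1)}$. Thus the tails $S_k=\sum_{j\ge k}\|x^{(j)}-x^*\|_2^2$ satisfy $S_k\le K(S_k-S_{k+2})$, that is, $S_{k+2}\le(1-1/K)S_k$. Finally, $|z^{(k)}-z^*|\le2\Omega_1|x^{(k)}-x^*|$.
\end{proof}

To compute gains, fix $x^*\in\R$ and $e\in\ell^2$, and put
\[
u=e+s,\qquad v=e-s,\qquad g=u+\omega v=2e-\eps v,\qquad \delta=\Delta e,\qquad E=\|\delta\|^2.
\]
Both $u$ and $v$ are nondecreasing $2$-Lipschitz functions of $e$ that vanish at $0$. Hence $R=(u,v)\ge0$, and by Lemma \ref{mono} the numbers
\[
R_\pm=(v,u-u_\pm),\qquad P_\pm=2(u,e-e_\pm),\qquad Q_\pm=2(v,e-e_\pm)
\]
are nonnegative. Let
\[
E_u=\tfrac14\|\Delta u\|^2,\qquad E_v=\tfrac14\|\Delta v\|^2,\qquad S=\tfrac12(\Delta u,\Delta v)=\tfrac12(R_++R_-).
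\]
From $2e=u+v$ we get
\begin{equation}\label{PQ}
E=E_u+E_v+S,\quad P_\pm=2E_u+R_\mp,\quad Q_\pm=2E_v+R_\pm,\quad P_\pm+Q_\pm=2E.
\end{equation}
Since $S\le E_u+E_v$, we also have
\begin{equation}\label{QQ}
Q_--Q_+\le2S\le E.
\end{equation}
Moreover, $g=2e-\eps v$ gives
\begin{equation}\label{gd}
-2(g,\delta)=2E-\eps Q_+,\qquad 2(g,\delta_-)=2E-\eps Q_- .
\end{equation}
If $\nu=0$, then $f=a\delta-b\delta_-+g$. As $\|a\delta-b\delta_-\|^2=(a-b)^2E+ab\|\delta-\delta_-\|^2$, we arrive at the basic identity
\begin{equation}\label{id}
\|f\|^2=\|g\|^2+ab\|\delta-\delta_-\|^2+hE+\eps(aQ_++bQ_-)\qquad(\nu=0).
\end{equation}
In the same way, the auxiliary sequence $f_0=2\delta+g=2e_+-\eps v$ satisfies
\begin{equation}\label{f0}
\|f_0\|^2=\|g\|^2+2\eps Q_+.
\end{equation}

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] If $\theta\ge1$, then $\|y_3\|^2\le\|u\|^2+(\theta^2-1)E$ and $\|y_4\|^2\le\|y_1\|^2+(\theta^2-1)E$.
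\item[(ii)] If $\omega\le1$, then $(f_0,e_+)\ge2\omega\|e\|^2$ and $(f_0,y)\ge\|y\|^2$ for $y=u_+,y_1,y_2$. In particular, $2\omega\|e\|$, $\|u\|$, $\|y_1\|$ and $\|y_2\|$ are at most $\|f_0\|$.
\item[(iii)] If $\nu=0$ and $a-|b|>\max\{1,\omega\}$, then (G1) holds.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $y_3=u+\sigma\delta_-$, $y_4=(u+\theta\delta)_-$ and $y_1=u+\delta$. Hence
\[
\|y_3\|^2=\|u\|^2+\sigma P_-+\sigma^2E,\qquad \|y_4\|^2=\|y_1\|^2-\sigma P_++(\theta^2-1)E.
\]
Now use $0\le P_\pm\le2E$ and $2\sigma+\sigma^2=\theta^2-1$.

(ii) The first inequality follows from $\|v\|\le2\|e\|$. Next,
\[
f_0-u_+=v_+-\eps v,\qquad f_0-y_1=e_+-s-\eps v,\qquad f_0-y_2=e_+-s_--\eps v.
\]
Note that $\|e\|^2-\|s\|^2=R$ and $(v,y_1)=R-\frac12Q_+$. Also $(v,y_2)=R-S$, because $2y_2=u_++u_-+v_+-v_-$ and $(v,v_+-v_-)=0$. Therefore
\begin{gather*}
(f_0-u_+,u_+)=\omega R+\eps R_+,\qquad (f_0-y_1,y_1)=\omega R+\tfrac12\eps Q_+,\\
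(f_0-y_2,y_2)=\omega R+\eps S,
\end{gather*}
and all three are nonnegative.

(iii) We use the standard energy argument for the heavy-ball method; cf.\ \cite{ZK}. Write $g=\psi(e)$, where $\psi$ is continuous and piecewise linear with slopes $2$ and $2\omega$, and $\psi(0)=0$. Put $\Psi(t)=\int_0^t\psi\ge0$ and $\bar\omega=\max\{1,\omega\}$. If $f^k=0$, then
\[
\Psi(e^{k+1})-\Psi(e^k)\le g^k\delta^k+\bar\omega(\delta^k)^2=-(a-\bar\omega)(\delta^k)^2+b\delta^k\delta^{k-1}.
\]
Summation gives $(a-|b|-\bar\omega)\sum_{k\ge1}(\delta^k)^2\le\Psi(e^1)+\frac12|b|(\delta^0)^2$. Hence $g=b\delta_--a\delta$ is square summable. So is $e$, since $|g|\ge2\min\{1,\omega\}|e|$.
\end{proof}

\begin{lemma}\label{gains}
\begin{itemize}
\item[(i)] Let $p(\zeta)=a\zeta^2-\theta w\zeta+b$, $p_0=\min_{|\zeta|=1}|p(\zeta)|$ and $\chi=|\omega-1-\nu|+|\nu|$. If $b<a$ and $\chi<p_0$, then
\[
\gamma=\frac2{p_0-\chi},\qquad \hat\gamma=\frac{p_0}{p_0-\chi}\max_{|\zeta|=1}\frac{\sqrt{4+[\theta^2-1]^+|\zeta-1|^2}}{|p(\zeta)|}
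\]
are gains.
\item[(ii)] Let $\nu=0$, $\omega\le1\le\theta$ and $a-b>1$. Call $(\kappa,\tau)\in(0,1]\times[0,\infty)$ admissible if, with $\lambda=\sqrt{ab(1-\kappa)}$ and $\lambda'=[\lambda-b]^+$,
\begin{equation}\label{adm}
h+4\lambda\ge\kappa\tau+\eps\lambda',\qquad a\ge2\kappa+\lambda+\lambda'.
\end{equation}
If $(\kappa,0)$ and $(\hat\kappa,\theta^2-1)$ are admissible, then $(\kappa^{-1/2},\hat\kappa^{-1/2})$ are gains.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $\mathcal Pe=ae_+-\theta we+be_-$. Parseval's identity gives $\|\mathcal Pe\|\ge p_0\|e\|$, and $|s|\le|e|$ gives $\|f-\mathcal Pe\|\le\chi\|e\|$. Hence
\[
\|f\|\ge(1-\chi/p_0)\|\mathcal Pe\|\ge(p_0-\chi)\|e\|.
\]
The norms of $u,y_1,y_2$ are at most $2\|e\|$. Further,
\[
\|y_3\|^2,\ \|y_4\|^2\le4\|e\|^2+[\theta^2-1]^+E,
\]
by the triangle inequality if $\theta\le1$ and by Lemma \ref{basic}(i) otherwise. A second use of Parseval's identity gives (G2).

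Since $|b|<a$ and $p(\pm1)>0$, both zeros of $p$ lie in the open unit disc. Thus the solutions of $\mathcal Pe=0$ decay geometrically, and the solution operator of $\mathcal P$ with zero initial values is a causal convolution of norm at most $1/p_0$. If $f^k=0$ for $k\ge1$, the numbers $I_T=(\sum_{k=0}^T(e^k)^2)^{1/2}$ therefore satisfy $I_{T+1}\le\mathrm{const}+(\chi/p_0)I_T$. They are bounded, which is (G1).

(ii) Lemma \ref{basic}(iii) gives (G1). Let $(\kappa,\tau)$ be admissible. By \eqref{gd},
\[
(1-\kappa)\|g\|^2+ab\|\delta-\delta_-\|^2\ge-2\lambda(g,\delta-\delta_-)=\lambda(4E-\eps Q_+-\eps Q_-).
\]
Using \eqref{id}, \eqref{f0} and then \eqref{QQ}, we find
\begin{align*}
\|f\|^2-\kappa(\|f_0\|^2+\tau E)&\ge(h+4\lambda-\kappa\tau)E+\eps\big[(a-2\kappa-\lambda)Q_+-\lambda'Q_-\big]\\
&\ge(h+4\lambda-\kappa\tau-\eps\lambda')E+\eps(a-2\kappa-\lambda-\lambda')Q_+\ge0.
\end{align*}
Now (G2) follows from Lemma \ref{basic}(i) and (ii).
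\end{proof}

We can now prove the main convergence theorem. For $\omega>1$, put
\[
\eta=\frac{\big([(\omega-1)a-(\omega+1)b]^+\big)^2}{\omega^2-1}.
\]

\begin{theorem}\label{main}
Assume (H) and $D_{N_2}=0$. Method \ref{meth} converges linearly if, for each $i$, the pair $(\omega,w)=(\omega_i,w_i)$ satisfies one of the following conditions:
\begin{itemize}
\item[(i)] $0\le\theta\le1$ and $\omega+\theta w\ge1$;
\item[(ii)] $\theta>1$, $\omega^2\le\max\{1,w\}$ and $\omega+(2-\theta)w\ge\sqrt{\theta^2+4(\theta-1)w}$;
\item[(iii)] $\theta>1$, $\omega>1$ and $\omega+(2-\theta)w\ge\sqrt{\theta^2+4(\theta-1)w+\eta}$.
\end{itemize}
\end{theorem}
\begin{proof}
We show that $(1,1)$ are gains in each case. Then $\mathcal L=D^{-1}|B|$ and Lemma \ref{crit} applies.

\medskip
\emph{Case (i) with $\omega\ge1$.} Here $b\le0$, and on the unit circle $|p(\zeta)|\ge a-\theta w-|b|=1+\omega=p(1)$. Thus $p_0=1+\omega$ and $\chi=\omega-1$. Lemma \ref{gains}(i) gives $\gamma=\hat\gamma=1$.

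\medskip
\emph{Case (i) with $\omega<1$.} We have $b\le0$ and $a-|b|=a+b\ge2$, so (G1) holds by Lemma \ref{basic}(iii). Put $d=e_+-e_-=\delta+\delta_-$ and $f_1=f_0+|b|d$. Then $f=f_1+(a+b-2)\delta$, and
\[
(f_1,\delta)=E+\tfrac12\eps Q_++\tfrac12|b|\,\|d\|^2\ge0.
\]
Hence $\|f\|\ge\|f_1\|$. Consequently
\begin{equation}\label{test}
\|f\|\,\|\varphi\|\ge(f_1,\varphi)\ge(f_0,\varphi)\qquad\text{for all }\varphi\in\ell^2\text{ with }(\varphi,d)\ge0.
\end{equation}
By Lemma \ref{mono} we may take $\varphi=e_+$ and $\varphi=u_+$. We may also take $\varphi=y_2=e_++e_--v_-$, since $(y_2,d)=(v_-,e_--e_+)\ge0$. Lemma \ref{basic}(ii) then shows that $2\omega\|e\|$, $\|u\|$ and $\|y_2\|$ are at most $\|f\|$. Because
\[
y_1=e_++s,\qquad y_3=\theta u+(1-\theta)(e_-+s),\qquad y_4=(\theta y_1+(1-\theta)u)_-,
\]
it remains to prove that $\|e_\pm+s\|\le\|f\|$.

Take $\varphi=2e_++\eps s_+-\eps e=f_0+\eps\Delta s$. We have $(e,d)=0$, and $2e+\eps s$ is a nondecreasing function of $e$. Hence $(\varphi,d)\ge0$ by Lemma \ref{mono}, and \eqref{test} gives
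\[
\|f\|^2\ge2(f_0,\varphi)-\|\varphi\|^2=\|f_0\|^2-\eps^2\|\Delta s\|^2.
\]
Put $Z=\frac14\|v_++v\|^2=\|v\|^2-E_v$ and $J=\frac12|R_+-R_-|\le S$. By \eqref{PQ} and \eqref{f0},
\begin{align*}
\|f_0\|^2&\ge\|u\|^2+\omega^2(Z+E_v)+4\eps E_v,\\
\|\Delta s\|^2&=E_u+E_v-S\le E_u+E_v-J,\\
\|e_\pm+s\|^2&=\|u\|^2-P_\pm+E\le\|u\|^2+E_v-E_u+J.
\end{align*}
Since $\omega^2-\eps^2=1-2\eps$, these estimates combine to
\[
\|f\|^2-\|e_\pm+s\|^2\ge\omega^2Z+2\eps E_v-(1-\eps^2)(J-E_u).
\]
Now $J\le S\le E_u+E_v$, and also $J=\frac12|(\Delta u,v_++v)|\le E_u+Z$. Thus $J-E_u\le\min\{Z,E_v\}$. As $\omega^2+2\eps=1+\eps^2$, the right-hand side is nonnegative.

\medskip
\emph{Case (ii) with $\omega\le1$.} By \eqref{par}, $h\ge\theta^2-1$ and $a\ge a-b\ge1+\theta>2$. So Lemma \ref{gains}(ii) applies with $\kappa=\hat\kappa=1$.

\medskip
\emph{Case (iii).} By \eqref{par}, $a>b\ge0$ and $h-\eta\ge\theta^2-1$. Put $\varpi=\sqrt{\omega^2-1}$. Choose $a'=b'=\sqrt{ab}$ if $\eta=0$, and $a'=(\omega-1)a/\varpi$, $b'=(\omega+1)b/\varpi$ if $\eta>0$. In both cases
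\[
a'b'=ab,\qquad(a'-b')^2=\eta,\qquad \varpi a'\ge(\omega-1)a,\qquad \varpi b'\ge(\omega-1)b.
\]
We have $\|g\|^2=4\|e\|^2+2(\omega-1)R+\varpi^2\|v\|^2$ and
\[
0\le\|\varpi v+a'\delta-b'\delta_-\|^2=\varpi^2\|v\|^2+ab\|\delta-\delta_-\|^2+\eta E-\varpi(a'Q_++b'Q_-).
\]
Subtracting this from \eqref{id} yields
\[
\|f\|^2\ge4\|e\|^2+(h-\eta)E\ge4\|e\|^2+(\theta^2-1)E.
\]
The norms of $u,y_1,y_2$ are at most $2\|e\|$, so (G2) follows from Lemma \ref{basic}(i).

For (G1) it suffices to show that $a-b>\omega$. If $\eta=0$, then $\omega(a-b)\le a+b$, and $h\ge0$ gives $a-b\ge2\omega$. If $\eta>0$, expansion gives
\begin{equation}\label{heta}
h-\eta=\frac{2aw}{\omega+1}-2b\Big(1+\frac b{\omega-1}\Big)=2w(1-\sigma)+2w^2\Big(\frac1{\omega+1}-\frac{\sigma^2}{\omega-1}\Big).
\end{equation}
This is positive, so $\sigma<1$. Hence $a-b=1+\omega+(1-\sigma)w>\omega$.

\medskip
\emph{Case (ii) with $1<\omega^2\le w$.} We show that (iii) holds. This is clear if $\eta=0$, so let $\eta>0$. Put $\bar a=a/(\omega+1)$. Then
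\[
w=(\omega+1)(\bar a-1),\qquad b<(\omega-1)\bar a,\qquad \bar a\ge1+\frac{\omega^2}{\omega+1}=\omega+\frac1{\omega+1}.
\]
The first expression in \eqref{heta} gives
\[
h-\eta>2\bar a\,[w-(\omega-1)(1+\bar a)]=4\bar a(\bar a-\omega)>\frac{4\omega}{\omega+1}.
\]
On the other hand,
\[
\sigma=\frac bw<\frac{\omega-1}w+\frac{\omega-1}{\omega+1}<\frac\omega{\omega+1}.
\]
Hence $\theta^2-1=\sigma(\sigma+2)<3\omega/(\omega+1)<h-\eta$, and $a-b-1>0$. By \eqref{par}, (iii) follows.
\end{proof}

We turn to necessity. Consider the RATMSOR method with a fixed $\alpha>0$ and with $\omega_i=\omega$, $w_i=w\ge0$. Define
\[
F(\zeta)=a\zeta^2-(a+b-2)\zeta+b,\qquad Y_U(\zeta)=(\theta+1)\zeta-\sigma,\qquad Y_L(\zeta)=\zeta^2+1.
\]
For $|\zeta|=1$ and $t=|\zeta-1|^2\in[0,4]$, a direct calculation gives
\begin{equation}\label{mod}
|F(\zeta)|^2=4+ht+abt^2,\qquad |Y_U(\zeta)|^2=4+(\theta^2-1)t.
\end{equation}

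\begin{lemma}\label{osc}
Let $b<a$ and $0<\rho_0\le1$. Let $Y=Y_L$, or let $Y=Y_U$ and $\theta>1$. Suppose that $|F(\zeta_0)|<\rho_0|Y(\zeta_0)|$ for some $|\zeta_0|=1$. Then the RATMSOR method fails to converge for some strictly diagonally dominant $M$-matrix with $\rho_J<\rho_0$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the cyclic permutation matrix of order $n\ge2$ with ones at $(i,i+1)$, $i<n$, and at $(n,1)$. Take $\Omega_1=I$ and $0<\varrho<1$. Put $A=I-\varrho\Pi$ if $Y=Y_U$, and $A=I-\varrho\Pi^T$ if $Y=Y_L$. Then $\rho_J=\varrho$. Choose $q$ so that $x^*=(1,\dots,1)^T$.

As long as all $|e_i^k|\le1$, we have $s_i=e_i$ and \eqref{err} is linear. The entries of $U$ act through $y_3$, and those of $L$ act through $y_2$. Let $Y'$ be the other one of $Y_U,Y_L$. Substituting $e_i^k=\zeta^k\xi_i$ gives a cycle of $n-1$ equations $F\xi_i=\varrho Y\xi_j$ and one equation $F\xi_i=\varrho Y'\xi_j$. If $FYY'\ne0$ at $\zeta$, these have a solution with $\xi_1=1$ provided that
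\[
\Phi_n(\zeta):=\Big(\frac{F(\zeta)}{Y(\zeta)}\Big)^{n-1}\frac{F(\zeta)}{Y'(\zeta)}=\varrho^n.
\]

Choose a nondegenerate closed arc of the unit circle near $\zeta_0$ on which $FYY'\ne0$ and $|F/Y|\le\rho_1<\rho_0$. We claim that $\arg(F/Y)$ is not constant on it. Otherwise the trigonometric polynomial $F\overline Y$ would map the arc, and hence the whole circle, into a line through $0$. Since $F(1)Y(1)=4$, it would be real on the circle. But $\operatorname{Im}(F\overline{Y_L})=(a-b)\operatorname{Im}\zeta^2$, and
\[
F\overline{Y_U}=\big(a\zeta-(a+b-2)+b\zeta^{-1}\big)(\theta+1-\sigma\zeta)
\]
contains the term $-a\sigma\zeta^2$ and no term in $\zeta^{-2}$. This proves the claim.

For large $n$, a continuous argument of $\Phi_n$ on the arc therefore covers an interval longer than $2\pi$, while $0<|\Phi_n|<\rho_0^n$. So $\Phi_n(\zeta)=\varrho^n$ for some $\zeta$ on the arc and some $\varrho\in(0,\rho_0)$. For small $t_0>0$, the vectors $x^{(k)}=x^*+t_0\operatorname{Re}(\zeta^k\xi)$ are positive and solve \eqref{iter}. The error $z_1^{(k)}-z_1^*=2t_0\operatorname{Re}\zeta^k$ does not tend to zero.
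\end{proof}

\begin{theorem}\label{nec}
Let $\theta\ge0$, $\omega>0$ and $w\ge0$ violate \eqref{new}. Then the RATMSOR method with $\omega_i=\omega$ and $w_i=w$ fails to converge for some strictly diagonally dominant $M$-matrix.
\end{theorem}
\begin{proof}
If $\theta\le1$, then $b<a$ and $|F(-1)|=2(\omega+\theta w)<2=|Y_L(-1)|$. Apply Lemma \ref{osc} with $\rho_0=1$.

If $\theta>1$ and $b<a$, then $-1<a-b-1<\sqrt{\theta^2+4b}$, so $h<\theta^2-1$ by \eqref{par}. By \eqref{mod}, $|F|<|Y_U|$ for small $t>0$, and Lemma \ref{osc} applies again.

Finally let $b\ge a$. Take $n=1$, $A=\Omega_1=1$ and $q=-2$, so that $x^*=1$. Since $F(\pm1)>0$ and the product of the zeros of $F$ is at least $1$, no zero lies in the open unit disc. Suppose that $z^{(k)}\to z^*$. Then $e^k\to0$, and for large $k$ the errors obey the linear recurrence with characteristic polynomial $F$. Hence they vanish for large $k$. As $b\ne0$, the equation $f^k=0$ can be solved backwards, and all errors vanish. So the method converges only from $x^{(0)}=x^{(1)}=x^*$.
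\end{proof}

Outside the domain \eqref{new}, convergence depends on the matrix. The next theorem treats this situation.

\begin{theorem}\label{dep}
Assume (H).
\begin{itemize}
\item[(i)] If every row has gains given by Lemma \ref{gains} and $\rho(\mathcal L)<1$, then Method \ref{meth} converges linearly. These hypotheses hold whenever the splittings are $H$-compatible and \eqref{oldgen} holds for some $\xi>0$. In particular, they hold under the hypotheses of \cite[Theorem 4.1]{LWL}.
\item[(ii)] Let $\theta>1$, $\Omega_2=D$, $D_{N_2}=0$, $w_i=w$ and $b<a$. Put
\[
\rho_*=\min_{0\le t\le4}\Big(\frac{4+ht+abt^2}{4+(\theta^2-1)t}\Big)^{1/2}.
\]
Method \ref{meth} converges linearly if $\rho_J<\rho_*$. For each $\rho_0\in(\rho_*,1]$, the RATMSOR method fails to converge for some $M$-matrix with $\rho_J<\rho_0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The first statement is Lemma \ref{crit}. Suppose that the splittings are $H$-compatible and that \eqref{oldgen} holds. Then $\nu_i\ge0$ and $\Xi_{ii}>0$. In row $i$ we have $b<1<a$ and
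\[
p_0\ge a-\theta w-|b|=1+\omega-2[\sigma]^+w,\qquad 1+\omega-\chi=2\min\{1,\omega-\nu\}.
\]
Thus $p_0-\chi\ge2\Xi_{ii}>0$. Lemma \ref{gains}(i) gives gains with $\gamma_i\le1/\Xi_{ii}$ and $\hat\gamma_i\le(1+[\sigma]^+)\gamma_i$. Therefore
\[
\mathcal L\,\Xi\xi\le D^{-1}(|B|+[\sigma]^+|B_{N_1}|)\xi<\Xi\xi,
\]
and $\rho(\mathcal L)<1$ by Lemma \ref{PF}.

(ii) Here $\chi=0$ and $p=F$. Also $p_0>0$, since $0\le b<a$ and $p(\pm1)>0$. By \eqref{mod}, Lemma \ref{gains}(i) gives $\gamma\le\hat\gamma=1/\rho_*$. Hence $\rho(\mathcal L)\le\rho_J/\rho_*$. The last statement is Lemma \ref{osc} with $Y=Y_U$.
\end{proof}

Theorems \ref{main} and \ref{nec} together give the characterization announced in Section 1.

\begin{col}\label{cor}
Let $\theta\ge0$, $\omega>0$ and $w\ge0$, and suppose that $\theta\le1$ or $\omega^2\le\max\{1,w\}$. For the parameters $\omega_i=\omega$, $w_i=w$, $\nu_i=0$, the following are equivalent:
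\begin{itemize}
\item[(1)] Method \ref{meth} converges linearly for all matrices and splittings satisfying (H);
\item[(2)] Method \ref{meth} converges for all $H_+$-matrices and all $H$-compatible splittings;
\item[(3)] the RATMGS method converges for all strictly diagonally dominant $M$-matrices;
\item[(4)] condition \eqref{new} holds.
\end{itemize}
\end{col}

\begin{rem}\label{restr}
The restriction on $\omega$ in Corollary \ref{cor} cannot simply be deleted. Suppose that $\varrho=(1+\theta w)/\theta<1$. Take $\Omega_1=M_1=M_2=I$ and
\[
A=\begin{pmatrix}1&-\varrho&0\\-\varrho&1&0\\-1&0&1\end{pmatrix},\qquad
x^*=\begin{pmatrix}-1\\-1\\1\end{pmatrix},\qquad
\xi=\begin{pmatrix}1\\-1\\-\theta/(\omega+\theta w)\end{pmatrix},
\]
with the corresponding $q$. Let $x^{(k)}=x^*+t_0(-1)^k\xi$ with small $t_0>0$. For $i=1,2$ we have $f_i=-2(1+\theta w)e_i$ and $y_{4,i}=2\theta e_i$, while $f_3=-2(\omega+\theta w)e_3$. So \eqref{err} holds, and $z_3^{(k)}$ does not converge. The values $(\theta,\omega,w)=(\frac32,2,\frac14)$ satisfy both $\varrho<1$ and \eqref{new}.
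\end{rem}

\section{Numerical examples}
The numbers in this section are evaluations of the conditions of Section 4. No iteration counts or timings are reported.

\begin{exam}
Let $\omega+w\ge1$ and $\omega^2\le\max\{1,w\}$. The second inequality of \eqref{new} holds at $\theta=1$ and fails at $\theta=2$. Its left side is nonincreasing in $\theta$ and its right side is increasing. So the admissible values $\theta\ge1$ form an interval $[1,\theta_*]$ with $\theta_*<2$. Solving the quadratic equation gives
\[
\theta_*=\frac{(\omega+2w)^2+4w}{w(\omega+2w+2)+\sqrt{(\omega+2w)^2+4w(1+aw)}} .
\]
For fixed $\omega$, we have $\theta_*=2-2w^{-1/2}+O(w^{-1})$ as $w\to\infty$. Table \ref{t1} compares $\theta_*$ with the upper bound that \eqref{old} imposes when $\rho_J=0.99$.

\begin{table}[ht]
\centering
\caption{Upper limits for $\theta$. The values of $\theta_*$ are rounded down.}\label{t1}
\smallskip
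\begin{tabular}{llccccc}
\hline
&$w$&$1/2$&$1$&$2$&$10$&$100$\\
\hline
$\omega=1$&bound \eqref{old}, $\rho_J=0.99$&1.02&1.01&1.005&1.001&1.0001\\
&$\theta_*$, every $\rho_J<1$&1.220&1.300&1.383&1.589&1.827\\
\hline
$\omega=1/2$&bound \eqref{old}, $\rho_J=0.99$&\multicolumn{5}{c}{no $\theta$ is covered}\\
&$\theta_*$, every $\rho_J<1$&1.000&1.138&1.273&1.554&1.822\\
\hline
\end{tabular}
\end{table}
\end{exam}

\begin{exam}[\cite{Bai,LWL}]
The two test matrices of \cite{LWL} are $A=I\otimes T+T\otimes I+\mu I$, where $T$ has order $m$. In the symmetric case $T=\operatorname{tridiag}(-1,2,-1)$, and in the nonsymmetric case $T=\operatorname{tridiag}(-1.5,2,-0.5)$. Respectively,
\[
\rho_J=\frac4{4+\mu}\cos\frac\pi{m+1},\qquad \rho_J=\frac{2\sqrt3}{4+\mu}\cos\frac\pi{m+1}.
\]
Tables 2 and 5 of \cite{LWL} use the RATMGS method with $(\theta,\omega,w)=(1.7,\frac58,\frac58)$ and $(1.9,\frac12,\frac12)$, respectively, for $m\ge30$ and $\mu=1.5,2.5,4$. Condition \eqref{old} would require $\rho_J<0.1875$ and $\rho_J<0.05$, so it covers none of these runs.

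The pairs $(\kappa,\tau)$ in Table \ref{t2} satisfy \eqref{adm}. Scaling the unknown at the grid point $(i,j)$ by $(\gamma/\hat\gamma)^{(i+j)/2}$ shows that $\mathcal L=D^{-1}(\gamma|L|+\hat\gamma|U|)$ is similar to $\sqrt{\gamma\hat\gamma}\,D^{-1}|B|$. Theorem \ref{dep}(i) therefore gives linear convergence if $\rho_J<(\kappa\hat\kappa)^{1/4}$. This bound exceeds $0.738$ in the symmetric case and $0.590$ in the nonsymmetric case. For every $m$, it covers all $\mu\ge1.5$ in the first case and all $\mu\ge2$ in the second. The nonsymmetric runs with $\mu=1.5$ remain uncovered.

\begin{table}[ht]
\centering
\caption{Verification of \eqref{adm}, rounded to three decimals.}\label{t2}
\smallskip
\begin{tabular}{lcccccc}
\hline
&$\kappa$&$\tau$&$h+4\lambda$&$\kappa\tau+\eps\lambda'$&$a$&$2\kappa+\lambda+\lambda'$\\
\hline
symmetric&0.71&0&0.047&0.036&2.25&2.051\\
&0.42&1.89&0.933&0.913&2.25&1.914\\
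nonsymmetric&0.53&0&0.104&0.100&2&1.911\\
&0.23&2.61&0.832&0.792&2&1.675\\
\hline
\end{tabular}
\end{table}
\end{exam}

\section{Conclusions}
When $D_{N_2}=0$ and either $\theta\le1$ or $\omega^2\le\max\{1,w\}$, condition \eqref{new} describes exactly the parameters for which the RATMMS method converges on the whole class of $H_+$-matrices. The admissible range of $\theta$ approaches $(0,2)$ as $\Omega_3$ grows, while the earlier upper bound on $\theta$ decreases to $1$. The same analysis contains the earlier theorem and gives the exact threshold for $\rho_J$ when $\Omega_2=D$.

We have not determined the exact domain when $\theta>1$ and $\omega^2>\max\{1,w\}$, or when $N_2$ has a nonzero diagonal. Theorems \ref{main}(iii) and \ref{dep}(i) give sufficient conditions in these cases, and Remark \ref{restr} shows that a further obstruction occurs in the first.

\end{document}
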